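# Multiclass Kernel Learning with Arbitrarily Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how the number of classes $T$ affects the number of examples needed by kernel classification. We assume that each class probability lies in the unit ball of a reproducing kernel Hilbert space whose effective dimension is $O(\lambda^{-p})$, with $0<p<1$. We find the minimax excess misclassification risk jointly in $T$ and the sample size $n$. For $p<\sqrt2-1$, any number of classes, even infinitely many, can be learned at the binary rate. For $p>\sqrt2-1$, the sample size is multiplied by $T^{\kappa}\log T$, where $\kappa=(p^2+2p-1)/(1+p)$, until the error saturates at $(\log n/n)^{(1-p^2)/(2+2p^2)}$. Both statements are sharp up to constants. They are attained by a least squares method that regularizes rare classes less and is trained in $O(n^3)$ operations for every $T$. Neither the comparison inequality for the simplex square loss nor a regularization parameter shared by all classes gives these rates.

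## 1 Introduction

Many classification problems now have nearly as many classes as examples. For such problems it matters whether the resources needed to learn grow with the number of classes $T$.

For computation, Mroueh, Poggio, Rosasco and Slotine [1] showed that they need not. Regularized least squares with the simplex coding (S-RLS) is consistent and can be trained at a cost independent of $T$. They also proved a comparison inequality whose constant stays bounded in $T$, and suggested combining it with sharp results for vector valued regression to bound the misclassification risk.

This leaves the statistical question open. Regression bounds involve the norm of the whole vector of class probabilities. If each of the $T$ one versus all problems is as complex as a given binary problem, the squared norm is of order $T$, and the bounds become trivial for large $T$. One would like to know whether the problem really becomes harder, and by how much.

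We answer this under the usual capacity condition. The sample complexity is bounded independently of $T$. If the kernel spectrum decays fast enough, it equals that of a single binary problem up to a constant. Otherwise there is a polynomial price, which we identify. For Sobolev spaces of order $s$ in dimension $d$, the change occurs at $s=(1+\sqrt2)d/2$. The reason is that most classes in a large problem are rare, and a smooth nonnegative function with a small integral is small at a typical point. Rare classes are therefore observed with little noise.

Section 2 gives the setting and reviews earlier work. Section 3 describes the estimator, Section 4 states the results, and Section 5 deals with computation. Proofs are in the appendices.

## 2 Problem Statement and Previous Work

Consider a random pair $(X,Y)$ in $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,T\}$ and $2\le T\le\infty$. Write $\rho_{\mathcal X}$ for the input distribution and $\rho_y(x)=\mathbb P(Y=y\mid X=x)$. A rule $b$ has risk $R(b)=\mathbb P(b(X)\ne Y)$, which is smallest for $b_\rho(x)=\arg\max_y\rho_y(x)$. We study $\mathbb E R(\hat b)-R(b_\rho)$ for rules $\hat b$ computed from $n$ independent examples.

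**Assumptions.** Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$ and $\mathbb E\,k(X,X)<\infty$. Let $\Sigma=\mathbb E[k(X,\cdot)\otimes k(X,\cdot)]$. We assume that, for some $A>0$ and $0<p<1$,

$$
\mathcal N(\lambda):=\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le A\lambda^{-p}\quad\text{for all }\lambda>0, \tag{1}
$$

$$
\rho_y\in\mathcal H,\qquad \|\rho_y\|_{\mathcal H}\le1\quad\text{for all }y\in\mathcal Y. \tag{2}
$$

Condition (1) is the capacity condition of [2]. It holds when the $j$-th eigenvalue of $\Sigma$ is $O(j^{-1/p})$. Condition (2) says that each one versus all problem is well specified. Any other radius can be absorbed by rescaling the kernel.

**Sobolev Model.** Our lower bounds use the uniform distribution on the torus $[0,1)^d$ and the norm $\|g\|_{\mathcal H}^2=\sum_{\nu\in\mathbb Z^d}(1+|\nu|^2)^s|\hat g(\nu)|^2$, with $s>d/2$. Then (1) holds with $p=d/(2s)$, so every $p\in(0,1)$ occurs.

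### 2.1 Analysis by Comparison Inequalities

For finite $T$, the simplex code consists of unit vectors $c_1,\dots,c_T\in\mathbb R^{T-1}$ with pairwise inner products $-1/(T-1)$. It is decoded by $D(\alpha)=\arg\max_y\langle\alpha,c_y\rangle$, where we resolve ties in favor of the smaller label. The loss $\mathcal E(f)=\mathbb E\|c_Y-f(X)\|^2$ is minimized by $f_\rho=\sum_y\rho_yc_y$, and [1, Theorem 1] gives

$$
R(D(f))-R(b_\rho)\le\Big(\tfrac{2(T-1)}T\big(\mathcal E(f)-\mathcal E(f_\rho)\big)\Big)^{1/2}. \tag{3}
$$

For fixed $T$, this yields the rate $n^{-1/(2+2p)}$. For two classes that rate is known to be optimal in Sobolev spaces [3, 4].

**Previous Works with Many Classes.** Kernel bounds that are free of $T$ are available when the classes share a single norm budget, such as $\sum_y\|\rho_y\|_{\mathcal H}^2\le1$. This is the setting of vector valued regression [2, 5] and of its use in structured prediction [6]. With a separate budget for each class, margin bounds grow like $\sqrt T$ up to logarithms [7].

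Under Hölder conditions, nearest neighbor rules depend at most logarithmically on $T$ [8]. In that setting the bias is controlled pointwise, so it cannot accumulate over classes as it does under (2). Minimum norm interpolation with a growing number of classes has been analyzed in Gaussian models [9]. We know of no earlier minimax rate under (1) and (2) with $T$ allowed to grow.

## 3 A Class Dependent Approach to Regularization

Throughout, set

$$
\theta=\frac{1-p}{1+p},\qquad \kappa=p-\theta=\frac{p^2+2p-1}{1+p}.
$$

An informal calculation motivates the method. There are at most $1/\pi$ classes of frequency about $\pi$. At a typical input, all of them have probability $O(\pi^\theta)$ (Lemma 2). Ridge regression with parameter $\lambda$ then has variance about $\pi^\theta\lambda^{-p}/n$ for each of them, and their squared biases add up to at most $\lambda/\pi$. Balancing the two gives the squared error $(\pi^{-\kappa}/n)^{1/(1+p)}$. Frequent classes are thus the hardest when $\kappa<0$, and rare classes when $\kappa>0$.

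We describe the estimator for $2n$ examples, split into halves $S'=(x_i',y_i')_{i\le n}$ and $S=(x_i,y_i)_{i\le n}$. This affects only constants.

**Groups.** For $j\ge0$ put

$$
\pi_j=2^{-j},\qquad t_j=\pi_j^\theta,\qquad L_j=j+1,\qquad \lambda_j=\Big(\frac{\pi_jt_jL_j}{n}\Big)^{1/(1+p)}.
$$

Let $J$ be the least $j$ with $2^j\ge\min\{T,\lambda_j^{-p}\}$. Let $\hat\pi_y$ be the frequency of class $y$ in $S'$. Define

$$
G_j=\{y:\pi_{j+1}<\hat\pi_y\le\pi_j\}\quad(j<J),\qquad G_J=\{y:\hat\pi_y\le\pi_J\}.
$$

Note that $|G_j|\le2^{j+1}$ for $j<J$.

**Envelopes.** We next build an upper bound for the probabilities of the classes in $G_j$. For each power of two $m<2^j$, form $\lfloor n/m\rfloor$ disjoint batches of $m$ inputs from $S'$. Let $K$ be the kernel matrix of a batch and $k_x$ its vector of kernel values at $x$. The batch *covers* $x$ if

$$
k(x,x)-k_x^\top(K+\mu I)^{-1}k_x\le\mu,\qquad \mu=(m\pi_j)^2. \tag{4}
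$$

Let $m_j(x)$ be the least such $m$ for which at least half of the batches cover $x$. If there is none, let $m_j(x)=2^j$. Set

$$
\tau_j(x)=t_j+10\,m_j(x)\pi_j.
$$

**Definition 1 (Class Dependent RLS).** For each $j\le J$, form $4L_j$ disjoint blocks of $m=\lfloor n/(4L_j)\rfloor$ examples from $S$. For each $y\in G_j$ and each block, minimize

$$
\frac{t_j}{m+1}\sum_{i\in\text{block}}\frac{\big(\mathbf 1[y_i=y]-g(x_i)\big)^2}{\tau_j(x_i)}+\lambda_j\|g\|_{\mathcal H}^2 \tag{5}
$$

over $g\in\mathcal H$. Clip the $4L_j$ solutions to $[0,1]$ and let $\hat\rho_y$ be their pointwise median. The classifier is $\hat b(x)=\arg\max_y\hat\rho_y(x)$.

Classes absent from $S$ have $\hat\rho_y=0$, so the rule is well defined for $T=\infty$.

**Remark 1 (Related approaches).** Margins that depend on class frequencies are used for imbalanced data in [10]. The proportionality of variance and signal is known to create additional rate regimes in density estimation on unbounded domains [11, 12]. Taking medians over blocks is a classical device [13]. Our analysis of a single ridge fit uses leave one out identities and exchangeability, in the spirit of [14, 15].

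## 4 Misclassification Error Analysis

Define

$$
T_*=\Big(\frac n{\log n}\Big)^{\frac{p(1+p)}{1+p^2}},\qquad T_n=\min\{T,T_*\},
$$

$$
\varepsilon(n,T)=
\begin{cases}
n^{-1/(2+2p)}, & p<\sqrt2-1,\\[4pt]
\big(T_n^{\kappa}\log T_n\,/\,n\big)^{1/(2+2p)}, & p\ge\sqrt2-1.
\end{cases}
$$

Constants, and the threshold above which $n$ is called large, depend only on $(p,A)$ in upper bounds and on $(s,d)$ in lower bounds. In particular they do not depend on $T$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

**Theorem 1.** *Let $n$ be large and $2\le T\le\infty$.*

1. *For every kernel and distribution satisfying (1) and (2) with $p\ne\sqrt2-1$, class dependent RLS satisfies*
$$
\mathbb ER(\hat b)-R(b_\rho)\le2\,\mathbb E\sup_y|\hat\rho_y(X)-\rho_y(X)|\lesssim\varepsilon(n,T).
$$
*For $p=\sqrt2-1$ the bound holds with an additional factor $\log T_n$.*

2. *In the Sobolev model, for every learning rule there is a distribution satisfying (2) for which*
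$$
\mathbb ER(\hat b)-R(b_\rho)\gtrsim\varepsilon(n,T).
$$

The next result shows that both the analysis and the algorithm of [1] have to be changed to reach this rate. Say that a rule has *shared weights* if it has the form $D\big(\sum_ia_i(x)c_{y_i}\big)$, where the real numbers $a_i(x)$ depend on the inputs but not on the labels. S-RLS has this form for any kernel and regularization parameter chosen without the labels.

**Theorem 2.** *Consider the Sobolev model under (2), with $n$ large and $T$ finite.*

1. *Every estimator $\hat f$ satisfies*
$$
\sup_\rho\big(\mathbb E\,\mathcal E(\hat f)-\mathcal E(f_\rho)\big)\gtrsim\big(\min\{T,n\}^p/n\big)^{1/(1+p)}.
$$

2. *If $T\ge n$, every rule with shared weights has worst case excess misclassification risk $\gtrsim n^{-(1-p)/2}$. S-RLS with $\lambda=1/n$ attains this order.*

| | Exponent | $p=1/3$ | $p=1/2$ |
|---|---|---|---|
| Two classes, minimax | $\frac1{2+2p}$ | $3/8$ | $1/3$ |
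| $T\ge n$, minimax | $\min\big\{\frac1{2+2p},\frac{1-p^2}{2+2p^2}\big\}$ | $3/8$ | $3/10$ |
| $T\ge n$, shared weights | $\frac{1-p}2$ | $1/3$ | $1/4$ |
| $T\ge n$, regression bound inserted in (3), at best | $\frac{1-p}{2+2p}$ | $1/4$ | $1/6$ |

*Table 1: Exponents $\alpha$ in the rate $n^{-\alpha}$, omitting logarithms.*

**Remark 2.** For two classes and no noise condition, classification over rich function classes is as hard as estimating the class probability in $L^2$ [3]. Table 1 shows that with many classes, classification is polynomially easier than estimating the vector of probabilities, for every $p$.

**Remark 3.** The results concern the worst case under (1) and (2). In the least favorable distributions with many classes, a large number of classes are plausible at each input. We do not determine the rates under the low noise condition of [1]. The estimator uses $p$, and Theorem 2(2) does not cover parameters selected from the labels.

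## 5 Computational Aspects

We count a kernel evaluation as one operation.

**Envelopes.** For given $j$ and $m$, factoring the batch matrices and testing (4) at all inputs of $S$ takes $O\big((n/m)(m^3+nm^2)\big)=O(n^2m)$ operations. The sum over $m$ and $j$ is $O(n^22^J)$. By (7) below, this is $O(n^3)$.

**Ridge Fits.** Within a block, all the problems (5) share one matrix, and at most $m$ of them have a nonzero right hand side. A block therefore costs $O(m^3)$, and group $j$ costs $O(n^3/L_j^2)$. The sum over $j$ is $O(n^3)$.

Training thus has the same order of complexity as one binary least squares problem, whatever the value of $T$.

## Appendix A: Proof of the Upper Bound

### A.1 A Single Ridge Fit

Let $x_0,\dots,x_m$ be independent with law $\rho_{\mathcal X}$. Fix a measurable function $\tau\ge t>0$ and a number $\mu>0$, and put $\lambda=\mu t/(m+1)$. The minimizer $\hat g$ of

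$$
\sum_{i=1}^m\frac{(u_i-g(x_i))^2}{\tau(x_i)}+\mu\|g\|_{\mathcal H}^2
$$

satisfies $\hat g(x_0)=\sum_{i=1}^ma_iu_i$, with weights that depend only on the inputs. On all $m+1$ points define

$$
\tilde K_{il}=\frac{k(x_i,x_l)}{\sqrt{\tau(x_i)\tau(x_l)}},\qquad W=\tilde K(\tilde K+\mu I)^{-1},\qquad h=W_{00}.
$$

For $g\in\mathcal H$, let $\tilde g_i=g(x_i)/\sqrt{\tau(x_i)}$ and $r(g)=((I-W)\tilde g)_0$.

**Lemma 1.**

(i) $\mathbb Eh\le\mathcal N(\lambda)/(m+1)$.

(ii) *If $h\le1/2$, then*
$$
\sum_{i=1}^ma_i^2\tau(x_i)\le2\tau(x_0)h,\qquad \Big|g(x_0)-\sum_{i=1}^ma_ig(x_i)\Big|\le2\sqrt{\tau(x_0)}\,|r(g)|.
$$

(iii) *If $\|g\|_{\mathcal H}\le1$, then $r(g)^2\le\mu h$ and $\mathbb E\,r(g)^2\le\lambda/t$.*

*Proof.* By exchangeability, $\mathbb Eh=\mathbb E\operatorname{tr}W/(m+1)$. Also $\operatorname{tr}W=\operatorname{tr}C(C+\mu)^{-1}$, where $C=\sum_{i=0}^mk(x_i,\cdot)\otimes k(x_i,\cdot)/\tau(x_i)$. This trace is concave and increasing in $C$, and $\mathbb EC\preceq(m+1)\Sigma/t$. Jensen's inequality gives (i).

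Adding the point $x_0$ with response $\hat g(x_0)$ does not change the minimizer. Hence

$$
a_i=\frac{W_{0i}}{1-h}\sqrt{\frac{\tau(x_0)}{\tau(x_i)}},\qquad g(x_0)-\sum_{i=1}^ma_ig(x_i)=\frac{\sqrt{\tau(x_0)}\,r(g)}{1-h}.
$$

Since $W^2\preceq W$, we have $\sum_{i\ge1}W_{0i}^2\le h(1-h)$. This proves (ii).

The map $V:g\mapsto(I-W)\tilde g$ satisfies

$$
VV^*=(I-W)\tilde K(I-W)=\mu W(I-W)\preceq\mu W\preceq\mu I.
$$

Its $(0,0)$ entry gives $r(g)^2\le\mu h$. Exchangeability gives $\mathbb E\,r(g)^2=\mathbb E\|Vg\|^2/(m+1)\le\mu/(m+1)=\lambda/t$. ∎

### A.2 Rare Classes Have Small Probabilities

**Lemma 2.** *Let $2^j\le n$. Then $\mathbb E\tau_j(X)\lesssim t_j$. Moreover, almost surely, $\rho_y(X)\le\tau_j(X)$ for every class $y$ with*

$$
\sum_{i=1}^n\rho_y(x_i')\le2n\pi_j. \tag{6}
$$

*Proof.* Write $\pi=\pi_j$. Apply Lemma 1 to a batch with $x_0=X$, constant weight $1$, and $\mu=(m\pi)^2$. If $v$ is the left side of (4), the Schur complement formula gives $h=v/(v+\mu)$. So the batch covers $X$ exactly when $h\le1/2$.

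For a covering batch, (ii) gives $|a_i|\le1$, and (ii) and (iii) together give

$$
\rho_y(X)\le\sum_{i\in\text{batch}}\rho_y(x_i')+2m\pi.
$$

If $m=m_j(X)<2^j$, there are at least $n/(4m)$ covering batches. Averaging over them and using (6) gives $\rho_y(X)\le10m\pi$. If $m_j(X)=2^j$, then $\tau_j(X)\ge1$ and there is nothing to prove.

For the expectation, Markov's inequality applied twice and (i) give

$$
\mathbb P(m_j(X)>m)\le4\,\mathbb Eh\le4A\,m^{-1-p}\pi^{-2p}=4A\Big(\frac{t_j}{m\pi}\Big)^{1+p},
$$

where we used $t_j^{1+p}=\pi^{1-p}$. Summing over powers of two,

$$
\mathbb E\,m_j(X)\pi\le\pi+\sum_mm\pi\,\min\Big\{1,\,4A\Big(\frac{t_j}{m\pi}\Big)^{1+p}\Big\}\lesssim t_j.
$$

Indeed $\pi\le t_j$, and the terms decrease geometrically on both sides of $m\pi=t_j$. ∎

### A.3 Proof of Theorem 1(1)

**Parameters.** For large $n$ we have $J\ge1$. The inequality $2^{J-1}<\lambda_{J-1}^{-p}$ is equivalent to $J\,2^{(J-1)(1/p-\theta)}<n$. Since $1/p-\theta=(1+p^2)/(p(1+p))$ and $2^{J-1}<T$, it follows that

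$$
2^J\lesssim T_n\le n^{1-c}\quad\text{for some }c=c(p)>0. \tag{7}
$$

Define $e_j>0$ by

$$
e_j^2=2^j\lambda_j=\frac{t_jL_j\lambda_j^{-p}}n=\Big(\frac{2^{j\kappa}L_j}n\Big)^{1/(1+p)}. \tag{8}
$$

For $j<J$ we have $\lambda_j<2^{-j/p}$, so $e_j^2\le2^{-j(1-p)/p}\le t_j^2$. Consecutive values of $e_j$, and of $t_j$, are comparable. Hence $e_j\lesssim t_j$ for all $j\le J$.

**The grouping is reliable.** Let $E$ be the event that (6) holds for all $j\le J$ and $y\in G_j$. Given the inputs of $S'$, at most $2^j$ classes violate (6) at level $j$. By Chernoff's bound, each of them has $\hat\pi_y\le\pi_j$ with probability at most $e^{-n\pi_j/4}$. By (7), $\mathbb P(E^c)\lesssim1/n$.

Now fix $j$ and omit it from $t,L,\lambda,\tau,e$ and $G$.

**One block.** For block $\ell$, with weights $a_i$ at the test point $X$, set

$$
\beta_\ell=\sup_{y\in G}\Big|\rho_y(X)-\sum_ia_i\rho_y(x_i)\Big|,\qquad\sigma_\ell^2=\sum_ia_i^2\tau(x_i),\qquad w_\ell=\min\{1,\beta_\ell+\sigma_\ell\}.
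$$

Given $S'$, both $\tau$ and $G$ are fixed, so Lemma 1 applies. Parts (i) and (iii) give

$$
\mathbb E\Big[\sup_{y\in G}r(\rho_y)^2\,\Big|\,S'\Big]\le\frac\lambda t\min\{|G|,\mathcal N(\lambda)\}\lesssim\frac{2^j\lambda}t=\frac{e^2}t.
$$

For $j=J$, the second inequality uses the definition of $J$. Since $m+1\ge n/(4L)$, (i) and (8) also give $\mathbb Eh\lesssim e^2/t$.

Split according to whether $h\le1/2$. By (ii), the Cauchy–Schwarz inequality and Lemma 2,

$$
\mathbb Ew_\ell\lesssim\mathbb Eh+\big(\mathbb E\tau(X)\big)^{1/2}\big(e^2/t\big)^{1/2}\lesssim e^2/t+e\lesssim e. \tag{9}
$$

**The median.** Condition on $S'\in E$, on $X$, and on the inputs of $S$. Put

$$
z_{y\ell}=\frac1{\sigma_\ell}\Big|\sum_{i\in\text{block }\ell}a_i\big(\mathbf 1[y_i=y]-\rho_y(x_i)\big)\Big|,
$$

with $z_{y\ell}=0$ if $\sigma_\ell=0$. These variables are independent across blocks. Lemma 2 gives $\mathbb Ez_{y\ell}^2\le1$ for $y\in G$. Since $\sum_y\rho_y=1$ and $\tau\ge t$, we also have $\sum_y\mathbb Ez_{y\ell}^2\le1/t\le2^L$.

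Let $Z$ be the supremum over $y\in G$ of the $L$-th largest of $z_{y1},\dots,z_{y,4L}$. Take a union bound over the classes and over the at most $2^{4L}$ sets of $L$ blocks. Apply Chebyshev's inequality in each block, and carry out the sum over $y$ in one of the $L$ factors. This gives

$$
\mathbb P(Z>u)\le2^{4L}\,2^L\,u^{-2L}=(32/u^2)^L.
$$

Consequently $\mathbb E\max\{1,Z\}\le12$.

The clipped fit in block $\ell$ has error at most $w_\ell\max\{1,z_{y\ell}\}$. Let $\bar w$ be the average of the $w_\ell$. Fewer than $L$ blocks have $w_\ell>4\bar w$, and for each $y$ fewer than $L$ bl have $z_{y\ell}>Z$. So more than half of the fits, and hence their median, lie within $4\bar w\max\{1,Z\}$ of $\rho_y(X)$. With (9),

$$
\mathbb E\Big[\mathbf 1_E\sup_{y\in G_j}|\hat\rho_y(X)-\rho_y(X)|\Big]\lesssim e_j.
$$

**Summation.** Pointwise, $\rho_{b_\rho}-\rho_{\hat b}\le2\sup_y|\hat\rho_y-\rho_y|$. It remains to bound $\sum_{j\le J}e_j$ using (8). The sum is $O(e_0)$ if $\kappa<0$, $O(e_J)$ if $\kappa>0$, and $O(Je_J)$ if $\kappa=0$. The claim follows from (7). ∎

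## Appendix B: Proof of the Lower Bound

### B.1 Tools

**Fano's inequality.** Let $\omega$ be uniform on a finite set, and let $P_\omega$ be the law of one example. Suppose that $\mathrm{KL}(P_\omega\|P_0)\le I$ for all $\omega$ and some law $P_0$. Suppose also that every fixed guess of $\omega$ is counted as a success with probability at most $q$. Then every guess based on $n$ examples satisfies

$$
\mathbb P(\text{success})\le\frac{nI+\log2}{\log(1/q)}. \tag{10}
$$

This is the data processing inequality applied to the indicator of success.

Below, success means agreeing with $\omega$ in at least three quarters of its coordinates. For $D$ independent signs, Hoeffding's inequality gives $q\le e^{-D/8}$. We bound KL divergences by $\chi^2$ divergences.

**Bumps.** Let $g$ be supported on a set of volume $V$, with $|\partial^\alpha g|\lesssim\delta^{-|\alpha|}$ for $|\alpha|\le\lceil s\rceil$, where $\delta\le1$. Interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives $\|g\|_{\mathcal H}^2\lesssim V\delta^{-2s}$.

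Let $B\le N$ be powers of $2^d$. Divide the torus into $B$ equal cubes $Q$. The *core* of a cube is the concentric cube of half its side. Choose a smooth nonnegative partition of unity $(\chi_Q)$ at this scale, with $\chi_Q=1$ on the core of $Q$.

Divide each core into $N/B$ equal cubic *cells*. For each cell $e$, let $\varphi_e$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported in $e$ and equal to $1$ on the core of $e$. Then, for any set $\mathcal I$ of cells and any signs,

$$
\|\chi_Q\|_{\mathcal H}^2\lesssim B^{1/p-1},\qquad\Big\|\sum_{e\in\mathcal I}\pm\varphi_e\Big\|_{\mathcal H}^2\lesssim|\mathcal I|\,N^{1/p-1}. \tag{11}
$$

Below, $c_1>0$ denotes a sufficiently small constant.

### B.2 Two Classes

We include this classical case for completeness. Take $B=1$, $N\asymp n^{p/(1+p)}$ and $\gamma^2=c_1N^{-1/p}$. For independent signs $\omega_e$, put

$$
\rho_1=\tfrac12+\gamma\sum_e\omega_e\varphi_e,\qquad\rho_2=1-\rho_1.
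$$

By (11), condition (2) holds. Relative to the unperturbed law, $nI\lesssim c_1N$.

Given a classifier, guess $\omega_e$ from its majority prediction on the core of $e$. By (10), with probability at least $1/2$ a quarter of these guesses are wrong. Each wrong guess contributes $\gtrsim\gamma/N$ to the excess risk. This gives the lower bound $\gamma\asymp n^{-1/(2+2p)}$ for every $T$, which proves Theorem 1(2) when $\kappa<0$ or when $T_n$ is bounded.

### B.3 Many Classes

**Reference law.** Choose a power of two $m\asymp B^{(1-p)/(2p)}$ with $m\ge\max\{400,\|\chi_Q\|_{\mathcal H}\}$. Use the $M=2mB$ labels $(Q,i,\pm)$, where $i\le m$. Under $P_0$, each has conditional probability $\chi_Q/(2m)$, a function of norm at most $1/2$. Note that

$$
M\asymp B^{(1+p)/(2p)},\qquad m\asymp M^\theta.
$$

Consecutive available values of $M$ have bounded ratio. So when $T_n$ exceeds a constant, we can choose $B$ with $M\le T$ and $M\asymp T_n$.

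Since $M\lesssim T_*$, we have $M^{1/p-\theta}\lesssim n/\log m$. We can therefore choose $N\ge M$ with

$$
N^{1+1/p}\asymp\frac{nmM}{\log m}.
$$

Set $\gamma^2=c_1MN^{-1/p}$. Then $\gamma^2\le c_1M^{1-1/p}\le c_1M^{-2\theta}$, so $\gamma\le1/(2m)$.

**Perturbation.** The number $N/B$ of cells in each cube is a multiple of $m$. Split these cells into sets of size $m$. On each set, independently, let $e\mapsto\omega_e$ be a uniformly random bijection onto $\{1,\dots,m\}$. Define

$$
\rho_{(Q,i,\pm)}=\frac{\chi_Q}{2m}\pm\gamma\sum_{e\subset Q,\ \omega_e=i}\varphi_e.
$$

These functions are nonnegative and sum to one. Each is perturbed on exactly $2N/M$ cells. By (11), the perturbation has squared norm $\lesssim\gamma^2N^{1/p}/M=c_1$, so (2) holds. On the core of a cell $e\subset Q$, the class $(Q,\omega_e,+)$ is more probable than every other class by at least $\gamma$.

**Information.** At any input at most two probabilities are perturbed. Hence

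$$
nI\le4nm\gamma^2\lesssim c_1N\log m.
$$

A random bijection takes $l$ prescribed values with probability at most $(m-l)!/m!\le(\mathrm e/m)^l$. Since $m\ge400$,

$$
q\le2^N(\mathrm e/m)^{3N/4}\le m^{-N/2}.
$$

By (10), every guess fails with probability at least $1/2$.

**Conclusion.** Given a classifier, guess $\omega_e=i$ if it predicts $(Q,i,+)$ on more than half of the core of $e$. Guess arbitrarily if there is no such $i$. Each wrong guess contributes $\gtrsim\gamma/N$ to the excess risk. The excess risk averaged over $\omega$ is therefore at least a constant times

$$
\gamma\asymp\Big(\frac{M^p\log m}{mn}\Big)^{1/(2+2p)}\asymp\Big(\frac{T_n^\kappa\log T_n}n\Big)^{1/(2+2p)}.
$$

This proves Theorem 1(2). ∎

## Appendix C: Proof of Theorem 2

### C.1 Regression

Any $\hat f$ can be written as $\sum_y\hat\rho_yc_y$ with $\sum_y\hat\rho_y=1$. Then

$$
\mathcal E(\hat f)-\mathcal E(f_\rho)=\frac T{T-1}\sum_y\|\hat\rho_y-\rho_y\|_{L^2}^2.
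$$

Use the reference law of B.3, now with $M\le T$ and $M\asymp\min\{T,n\}$. Choose $N\ge B$ with $N^{1+1/p}\asymp nM$. This is possible because $B^{1+1/p}\asymp M^2\lesssim nM$. For $mN$ independent signs, set

$$
\rho_{(Q,i,\pm)}=\frac{\chi_Q}{2m}\pm\gamma\sum_{e\subset Q}\omega_{e,i}\varphi_e,\qquad\gamma^2=c_1BN^{-1/p}.
$$

These are probabilities because $\gamma^2\lesssim c_1m^{-2}$, and (2) follows from (11). Moreover $nI\le4nm^2\gamma^2\lesssim c_1mN$.

Guess each sign by choosing the alternative closer to $\hat\rho_{(Q,i,+)}$ in $L^2(e)$. A wrong guess costs $\gtrsim\gamma^2/N$. By (10), the expected excess loss is $\gtrsim m\gamma^2\asymp(M^p/n)^{1/(1+p)}$. For bounded $T$, apply the same guessing rule to the family of B.2. ∎

### C.2 Shared Weights

A rule with shared weights selects the class with the largest score $\sum_ia_i\mathbf 1[y_i=y]$.

**Lower bound.** This time divide the whole torus into $N$ equal cells, with bumps $\varphi_e$ as before. Take $N\asymp n^p$ with $N\ge C_1n^p$, where $C_1$ is a large constant. Put $\gamma^2=c_1N^{1-1/p}$, so that $\gamma\asymp n^{-(1-p)/2}$. Consider two laws:

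- Under $P$, $\rho_1=\frac12-\gamma$ and $\rho_2=\frac12+\gamma$.
- Under $P'$, $\rho_1=\gamma/2$, and each cell $e$ has its own class with probability $\gamma\varphi_e$. The remaining probability is divided equally among $\lfloor n/2\rfloor$ other classes.

For large $n$, both laws use at most $n$ labels and satisfy (2), by (11). The inputs and the weights have the same joint law under $P$ and $P'$.

Under $P$, and given the inputs, the score of class 2 minus that of class 1 has mean $2\gamma\sum_ia_i$. Its variance is $\asymp\|a\|_2^2$ and its fourth central moment is $\lesssim\|a\|_2^4$. By Hölder's inequality, the negative part of the centered difference has mean $\gtrsim\|a\|_2$. The Paley–Zygmund inequality then provides an absolute constant $c_2>0$ such that the rule errs with conditional probability at least $c_2$ outside the event

$$
F=\Big\{a\ne0,\ \ \gamma\sum_ia_i\ge c_2\|a\|_2\Big\}.
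$$

If $\mathbb P(F^c)\ge2^{-d-2}$, the excess risk under $P$ is $\gtrsim\gamma$.

Otherwise, with probability at least $2^{-d-1}$, three things happen together: $F$ holds, $X$ lies in the core of its cell $e$, and $e$ contains $n_e\le2^{d+2}n/N$ training inputs. For $C_1$ large, the last condition gives $\gamma\sqrt{n_e}\le c_2/4$.

On this event, consider under $P'$ the score of the class of $e$ minus the score of class 1. Its conditional mean is at most

$$
\gamma\sqrt{n_e}\,\|a\|_2-\frac\gamma2\sum_ia_i\le-\frac{c_2}4\|a\|_2,
$$

and its conditional variance is at most $2\gamma\|a\|_2^2$. By Chebyshev's inequality, the rule misses the class of $e$ with probability $1-O(\gamma)$. That class leads all others by at least $\gamma/2$, so the excess risk under $P'$ is $\gtrsim\gamma$.

**Upper bound.** S-RLS with $\lambda=1/n$ is the fit of Lemma 1 with $m=n$, $\tau\equiv1$ and $\mu=1$. Part (i) gives $\mathbb Eh\lesssim n^{p-1}$. When $h\le1/2$, every class has bias at most $2\sqrt h$, and the variances of all classes add up to at most $\|a\|_2^2\le2h$. The excess risk is therefore $\lesssim\mathbb Eh+\sqrt{\mathbb Eh}\lesssim n^{-(1-p)/2}$. ∎
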